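# From Trajectory Covers to Finite Abstractions: the Cost of a Clock and a Counter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite abstraction of a dynamical system induces a cover of the system's trajectories, and the rate-distortion lower bound of Delimpaltadakis and Gleizer uses only this cover. We ask how much larger than the best cover an abstraction must be. Suppose that the dynamics are injective and that points of period less than $l$ have probability zero. We convert any cover of the length-$4l$ trajectories with $K$ sets and distortion $D$ into an abstraction with $O(l^2K\log^2(1/D))$ Borel cells and distortion $O(D)$ over horizon $l$. One factor $l$ pays for a clock and the other for a counter, which is not needed when the cover consists of product sets. Both powers of $l$ are optimal. In particular, there are planar systems, depending on $l$, that have a cover with two sets but need $l^{2-o(1)}$ cells. Finally, for $m$ undamped oscillators with nonresonant frequencies and uniform initial state, we determine the minimal abstraction size up to a factor depending only on $m$. At fixed small distortion, it grows as $l^{m/(m+1)+o(1)}$ for almost all frequencies, while the minimal cover size stays bounded.

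## I. Introduction

A finite abstraction replaces a dynamical system by a graph on the cells of a partition, so that every trajectory follows a path of the graph. Delimpaltadakis and Gleizer [1] view an abstraction as a lossy code for trajectories of length $l$. The initial cell is the codeword, and the decoder returns everything that the graph can do from that cell. The decoded sets cover the trajectories, and a lower bound for covers gives a lower bound for abstractions. For the doubling map, they also turn an optimal cover into an equally good abstraction, and they propose covers as the route to minimal abstractions in general.

A cover, however, encodes the initial state once. An abstraction encodes the state again at every step, and it must answer for every path that can be spliced together from pieces of different trajectories. This suggests the following question:

*How many states does a trajectory code have to add in order to become a transition system?*

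### Contributions

For injective dynamics whose points of period less than $l$ have probability zero, we prove a direct coding theorem for abstractions (Theorem III.1). It holds for all initial distributions and resolutions, and needs no stability or continuity. Starting from a cover for horizon $4l$, it loses a constant factor in distortion and a factor $l^2\log^2(1/D)$ in size. For covers by product sets, the size factor is $l\log(1/D)$. Starting from a cover for horizon $l$, it gives distortion $O(D^{1/4})$.

We then show that the exponent 2 cannot be lowered (Theorem III.2). We also show that a polynomial overhead is impossible if both the horizon and the order of the distortion are kept (Proposition III.3).

The gap also occurs in elementary linear systems. For nonresonant undamped oscillators with uniform initial state, we give the minimal abstraction size up to constants, uniformly in horizon, accuracy and frequencies (Theorem IV.1). It exceeds the bound of [1] by a factor that grows polynomially with $l$.

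### Related work

The closest work is [1], which notes that abstractions are no better than covers and obtains equality in one example. Approximately bisimilar models [2] have sizes independent of the horizon, but rely on incremental stability. The work [3] optimizes abstractions within the class of grids. Our lower bounds apply to arbitrary partitions.

Running a block code along a Rokhlin tower is the idea behind sliding-block source coding [4]. That theory controls the distortion along true orbits at an asymptotic rate, whereas we must count states at a finite horizon and control spurious paths. Our towers come from the Chvátal–Lovász quasi-kernel theorem [5], whose Borel version is in [6].

Deterministic approximate counting is known to need many states on worst-case inputs [7], [8], and we borrow from these works the labeling of states by extreme counts. Average distortion requires a lower bound for nondeterministic graphs on random inputs, which we obtain by an entropy argument. One step in it follows Córdoba's count of intersections of thin rectangles [9]. Finally, decomposing paths into simple cycles is the standard way to find rotation sets of graphs [10].

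## II. Preliminaries

### A. Notation

We consider $x^+=f(x)$, where $\mathcal X\subset\mathbb R^n$ is compact and $f:\mathcal X\to\mathcal X$ is Borel. The initial state has a Borel law $\mu$. Write $b_l(x)=(x,fx,\dots,f^{l-1}x)$, with $l\ge2$. Norms are Euclidean unless stated otherwise, and logarithms are natural. The symbols $H$ and $I$ denote entropy and mutual information. Positive constants $c,C$ may change from line to line.

### B. Abstractions and covers

An *abstraction* $A$ is a finite partition of $\mathcal X$ into nonempty Borel cells, with a transition $Y\to Y'$ whenever some $y\in Y$ has $fy\in Y'$. We call $y$ a *witness* of the transition. Further transitions could only increase distortion, so we omit them. Let $\Omega_A(x)$ be the union of the products $Y_0\times\dots\times Y_{l-1}$ over all paths with $x\in Y_0$. As in [1], the distortion is

$$d_A(x)=\sup_{\xi'\in\Omega_A(x)}\frac1l\|b_l(x)-\xi'\|^2 .$$

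A *cover* $\mathcal C$ for horizon $L$ is a finite Borel partition $\{S_i\}$ of $\mathcal X$, together with sets $b_L(S_i)\subseteq C_i\subseteq\mathcal X^L$. Its distortion at $x\in S_i$ is

$$d_{\mathcal C}(x)=\sup_{\xi'\in C_i}\frac1L\|b_L(x)-\xi'\|^2 .$$

It is a *box cover* if each $C_i$ is a product of $L$ subsets of $\mathcal X$.

Let $N_{abs}(l,D)$, $N_{cov}(l,D)$ and $N_{box}(l,D)$ be the least sizes of an abstraction, a cover and a box cover with expected distortion at most $D$ at horizon $l$. Thus $\log N_{abs}$ is the rate $R_{abs}(D)$ of [1], and $N_{cov}\le N_{abs}$.

## III. A coding theorem for abstractions and its limits

### A. From covers to abstractions

**Assumption 1.** The map $f$ is injective, and its periodic points of period less than $l$ form a $\mu$-null set.

Sampled flows are injective. The law $\mu$ need not be invariant.

**Theorem III.1 (Coding theorem).** *Let Assumption 1 hold and let $0<D\le1/2$. With $C$ depending only on the diameter of $\mathcal X$,*

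$$N_{abs}(l,CD)\le C\,l^2\log^2(1/D)\,N_{cov}(4l,D),\tag{1}$$

$$N_{abs}(l,CD)\le C\,l\log(1/D)\,N_{box}(4l,D),\tag{2}$$

$$N_{abs}(l,CD^{1/4})\le C\,l^2\log(1/D)\,N_{cov}(l,D).\tag{3}$$

The construction encodes the trajectory only at selected times. A cell stores the current codeword and a *clock* giving its age, which keeps spurious paths from changing codewords too often.

A second difficulty is that trajectories in one set of the cover may deviate from the codeword at different times. A spurious path could collect all these deviations. To prevent this, the cell also stores a *counter* of the deviation accumulated so far. A box already contains all such combinations, so (2) needs no counter.

**Remark 1 (Pointwise guarantee).** The abstractions behind (1) and (2) satisfy $d_A(x)\le C(D+d_{\mathcal C}(x))$ at every $x$ that is not periodic with period less than $l$.

### B. The clock and the counter are both necessary

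**Theorem III.2 (The exponent 2 is optimal).** *For every $\gamma>0$ there is $\beta>0$ with the following property. For infinitely many $l$, there are a piecewise translation $f$ of $[0,1]^2$, a law $\mu$ with piecewise constant density, and $D\in[1/l,1/2]$, such that Assumption 1 holds and*

$$N_{cov}(4l,D)\le2,\qquad N_{abs}(l,l^\beta D)\ge l^{2-\gamma}.$$

Hence the worst-case rate overhead in (1) is $(2+o(1))\log l$ over the range $D\ge1/l$. The factor $l$ in (2) is optimal by Corollary IV.2(c) below. The next result explains why (1) lengthens the horizon and (3) increases the distortion.

**Proposition III.3 (Equal horizons).** *For every even $l$ and $0<D\le1/16$, there is a system on $[0,1]$ satisfying Assumption 1 with*

$$N_{cov}(l,D)\le2^{l/2+2},\qquad N_{abs}(l,10^{-3}\sqrt D)\ge2^{0.85\,l}.$$

In particular, the exponent $1/4$ in (3) cannot be raised above $1/2$.

## IV. Minimal abstractions of undamped oscillators

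Consider the marginally stable linear system

$$\mathcal X=\{z\in\mathbb C^m:1\le|z_j|\le2\text{ for all }j\},\qquad (fz)_j=e^{2\pi i\alpha_j}z_j,\tag{4}$$

with $\mu$ uniform. We call $\alpha$ *nonresonant* if $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$.

Since $f$ is an isometry, the trajectories starting in a set of diameter $\varepsilon$ lie in a box of distortion at most $\varepsilon^2$. Thus $N_{cov}(l,\varepsilon^2)\le N_{box}(l,\varepsilon^2)\le C\varepsilon^{-2m}$ for every $l$. The lower bound of [1] has this same order.

Let $\|\cdot\|_{\mathbb T}$ be the sup-norm distance to $\mathbb Z^m$. Count near-returns by

$$\rho(h,\delta)=\#\{0\le j<h:\|j\alpha\|_{\mathbb T}\le\delta\},$$

and define

$$\Psi(l,\varepsilon)=\min_{1\le h\le l}\Big(\frac{l}{\varepsilon h}\Big)^m\rho\Big(h,\frac{\varepsilon h}{l}\Big).$$

**Theorem IV.1 (Minimal size).** *For system (4), every nonresonant $\alpha$, every $l\ge2$ and $0<\varepsilon\le1/4$,*

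$$c\,\varepsilon^{-m}\Psi(l,\varepsilon)\le N_{abs}(l,\varepsilon^2)\le C\,\varepsilon^{-m}\Psi(l,\varepsilon),$$

*where $c$ and $C$ depend only on $m$.*

The parameter $h$ is the spacing between quantizations of the phase. The choice $h=1$ gives the size of a polar grid, which is of order $l^m\varepsilon^{-2m}$.

**Corollary IV.2.** *Under the assumptions of Theorem IV.1:*

*(a) We have $N_{abs}(l,\varepsilon^2)\ge c\,\big(\varepsilon^{-2m}+\varepsilon^{-m}(l/\varepsilon)^{m/(m+1)}\big)$.*

*(b) If $\inf_{j\ge1}j^{1/m}\|j\alpha\|_{\mathbb T}>0$, then (a) is sharp up to a factor depending on $\alpha$. For almost every $\alpha$ and fixed $\varepsilon$, we have $N_{abs}(l,\varepsilon^2)=l^{m/(m+1)+o(1)}$ as $l\to\infty$.*

*(c) If $\|\alpha\|_{\mathbb T}\le\varepsilon/l$, then $N_{abs}(l,\varepsilon^2)$ is of order $l\varepsilon^{-2m}$.*

**Example IV.1.** For one oscillator with $\alpha=(\sqrt5-1)/2$, a cover needs order $D^{-1}$ sets. A minimal abstraction has order $D^{-1}+\sqrt l\,D^{-3/4}$ cells. The entropy bound is therefore tight up to horizons of order $D^{-1/2}$, and not beyond.

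**Example IV.2.** For $x^+=x$, a grid is an abstraction whose accuracy does not depend on $l$. By (c), an arbitrarily small nonresonant rotation multiplies the minimal size by order $l$.

## V. Conclusion and Future Research

Under Assumption 1, trajectory covers can be turned into abstractions at a cost polynomial in the horizon, at the price of a longer coding horizon or a larger distortion. The optimal degree is two for general covers and one for box covers. For nonresonant oscillators, the cost is determined by the arithmetic of the frequencies.

Our constructions use general Borel cells, and we make no claim about their computational cost. They do not cover non-injective maps, such as the doubling map. The systems in Theorem III.2 have non-invariant initial laws, and the optimal degree for invariant laws remains open. So does the best distortion exponent in (3), which lies between $1/4$ and $1/2$.

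## VI. Technical Results and Proofs

### A. The coding theorem

**Lemma VI.1 (Markers).** *Let $f$ be an injective Borel self-map of a standard Borel space, with no points of period less than $h$. Let $\mathcal G$ be a Borel set and $r$ a real Borel function. There is a Borel set $P\subseteq\mathcal G$ such that:*

*(M1) if $p,f^jp\in P$ and $0<j<h$, then $r(f^jp)<r(p)$;*

*(M2) every $x\in\mathcal G$ equals $f^jp$ for some $p\in P$ with $r(p)\le r(x)$ and $0\le j\le2h-2$.*

For constant $r$, (M1) says that visits to $P$ are at least $h$ steps apart.

*Proof.* We follow [5], [6]. Draw an arrow from $x$ to $f^jx$ if both lie in $\mathcal G$, $0<j<h$ and $r(x)\le r(f^jx)$. This graph is loopless and has bounded degree, so it has a finite proper Borel coloring [11, Prop. 4.6].

Go through the colors in increasing order, and select each point that receives no arrow from a point already selected. Repeat this on the selected set in decreasing order of color, and call the result $P$. The two passes exclude arrows within $P$ in both directions of color, giving (M1). Every point of $\mathcal G$ is at most two arrows from $P$, giving (M2). ∎

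**Proof of Theorem III.1.** Rescale so that $\operatorname{diam}\mathcal X\le1$. By injectivity, the set of points of period less than $l$ and its complement $\mathcal X'$ are both forward invariant. We make the former a single cell and work on $\mathcal X'$.

Take a cover for horizon $L\in\{l,4l\}$ with expected distortion at most $D$. Choose codewords $c_i\in b_L(S_i)$. Let $r_i$ be the least element of $\{2^j\sqrt D:j\ge0\}$ with $\operatorname{diam}C_i\le\sqrt L\,r_i$. There are $O(\log(1/D))$ possible values. For $x\in S_i$, put $i(x)=i$ and $r(x)=r_i$. Since $d_{\mathcal C}(x)\ge(\operatorname{diam}C_i)^2/(4L)$,

$$r(x)^2\le D+16\,d_{\mathcal C}(x),\qquad\mathbb E\,r^2\le17D.\tag{5}$$

*Step 1: cells.* Steps 3 and 4 assign to $x$ a *reference point* $p(x)$ and an *age* $a(x)<L$, with $x=f^{a(x)}p(x)$. Write $p=p(x)$, $a=a(x)$ and $i=i(p)$. For $0\le j\le a$, let $w_j\ge1$ be the least power of two with $\|f^jp-c_i(j)\|^2\le w_jr_i^2$. Put $w(x)=w_a$ and $g(x)=\sum_{j\le a}w_j$.

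The label $w$ takes $O(\log(1/D))$ values. Moreover, $w_j\le1+2\|f^jp-c_i(j)\|^2/r_i^2$, so $g\le3L$. The cell of $x$ records $(i,a,w,g)$, and in Step 3 one further label. For a box cover, we omit $w$ and $g$.

*Step 2: error along a path.* Consider a path $Y_0,\dots,Y_{l'-1}$ with labels $i_t,a_t,w^{(t)},g_t$, and choose a witness $y_t$ for each transition. Call the transition a *continuation* if $p(fy_t)=p(y_t)$ and $a(fy_t)=a(y_t)+1$, and a *switch* otherwise. The switches divide the path into *epochs*, on each of which $i_t$ is constant. Let $R_1,R_2,\dots$ be the radii $r_{i_t}$ of the successive epochs.

We claim that if $a_t+l'-1-t<L$ for all $t$, then for all $x\in Y_0$ and $\xi'\in\prod_tY_t$,

$$\|b_{l'}(x)-\xi'\|\le4\sqrt L\sum_eR_e.\tag{6}$$

Put $\zeta_t=c_{i_t}(a_t)$. Define a sequence $\Pi_t$ by $\Pi_t(s)=\zeta_s$ for $s<t$, and $\Pi_t(s)=c_{i_t}(a_t+s-t)$ for $t\le s<l'$. Then $\|b_{l'}(x)-\Pi_0\|\le\sqrt LR_1$ and $\Pi_{l'-1}=\zeta$.

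A continuation leaves $\Pi_t$ unchanged. At a switch, $\Pi_t$ and $\Pi_{t+1}$ agree up to time $t$. After time $t$, they are within $\sqrt Lr_{i_t}$ and $\sqrt Lr_{i_{t+1}}$, respectively, of the trajectory of $fy_t$. Summing over the switches gives $\|b_{l'}(x)-\zeta\|\le2\sqrt L\sum_eR_e$.

A continuation also has $g_{t+1}=g_t+w^{(t+1)}$. Hence the labels $w^{(t)}$ in one epoch sum to at most $3L$, and epoch $e$ contributes at most $3LR_e^2$ to $\|\xi'-\zeta\|^2$. For a box cover, $\xi'_t$ and $\zeta_t$ lie in factor $a_t$ of $C_{i_t}$, so the epoch contributes at most $(\operatorname{diam}C_{i_t})^2\le LR_e^2$. This proves (6).

*Step 3: proof of (1) and (2).* Let $L=4l$. Apply Lemma VI.1 with $h=l$, $\mathcal G=\mathcal X'$ and the function $r$. Among the representations $x=f^ap$ with $p\in P$ and $0\le a<3l$, choose one with the least $r(p)$, breaking ties by the least $a$. This defines $p(x)$ and $a(x)$, and (M2) gives $r(p(x))\le r(x)$. The further label is

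$$\nu(x)=r\big(p(f^{3l}p(x))\big),$$

which is constant on epochs. The number of cells is as claimed.

By injectivity, passing from $y$ to $fy$ increases the age of each representation by one, discards the one reaching age $3l$, and possibly adds one of age 0. A switch is therefore of one of two kinds.

- *Replacement:* the radius does not increase. The new age is then 0, since otherwise the new reference would already have been chosen at $y$. By (M1), if the old age is less than $l-1$, the radius strictly decreases, and hence at least halves.
- *Expiry:* the radius increases. The old age is then $3l-1$, and the new radius is $\nu(y)$. By (M1), the new age is at most $2l$.

Now take any path of $l$ cells with $x\in Y_0$. Every epoch after the first begins at age at most $2l$, so it is too short to end by expiry. Every epoch after the second begins at age 0. Consequently,

$$R_1\le r(x),\qquad R_3\le R_2,\qquad R_{e+1}\le R_e/2\quad(e\ge3).$$

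If the first epoch ends by replacement, then $R_2\le R_1$. If it ends by expiry, then $3l-a(x)\le l-1$ and $R_2=\nu(x)$. In that case the reference given by (M2) for $x$ has age at most $3l-3$ at the point $f^{3l-a(x)}x=f^{3l}p(x)$. It is still available there, so $\nu(x)\le r(x)$.

In both cases $\sum_eR_e\le4r(x)$. By (6), $d_A(x)\le1024\,r(x)^2$. With (5), this proves (1), (2) and Remark 1.

*Step 4: proof of (3).* We may assume $D\le1/16$, since otherwise one cell suffices. Let $L=l$, $h=\lceil D^{1/4}l\rceil$ and $\mathcal G=\{x\in\mathcal X':r(x)\le D^{3/8}\}$. By (5), $\mu(\mathcal G)\ge1-17D^{1/4}$.

Apply Lemma VI.1 to $\mathcal G$ with a constant function. Choose the representation $x=f^ap$, $p\in P$, with the least $a<l$. Put all points without one in an additional cell.

Let $x\in\mathcal G$, so that $a(x)\le2h-2$, and put $l'=l-2h+2$. On the first $l'$ cells of any path from $x$, we have $a_t\le2h-2+t$, and the additional cell is not reached. Each switch resets the age to 0 from an age of at least $h-1$. There are thus at most $2+l/h\le3D^{-1/4}$ epochs, each of radius at most $D^{3/8}$.

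By (6), these $l'$ coordinates contribute at most $144D^{1/4}$ to $d_A(x)$. The remaining ones contribute at most $(2h-2)/l\le2D^{1/4}$. Outside $\mathcal G$, we use $d_A\le1$. ∎

### B. The lower bounds of Section III

Fix an integer $M\ge2$ and put $B=2M$. Define random sets $E_k\subseteq\{0,\dots,B^k-1\}$ by $E_0=\{0\}$ and

$$E_k=\bigcup_{j=1}^M\Big((o+j-1)B^{k-1}+E_{k-1}^{(j)}\Big).$$

Here the offset $o$ is uniform on $\{0,\dots,M-1\}$, the sets $E^{(j)}_{k-1}$ are copies of $E_{k-1}$, and all are independent. Thus $|E_k|=M^k$. We call the interval of length $B^{k-1}$ starting at $(o+j-1)B^{k-1}$ the $j$-th *child*.

Let $s_t$ be the indicator of $t\in E_k$. A *counter* is an integer sequence with deterministic $g_0$ and $g_{t+1}=F_t(g_t,s_t)$, where the $F_t$ are deterministic and $F_t(g,s)\ge g+s$. The next lemma says that a counter either overcounts or visits many pairs (time, value).

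**Lemma VI.2 (Counting on random inputs).** *Let $\tau$ be a uniform element of $E_k$. For any counter, put $Z=(\tau,g_\tau)$ and $G=g_{B^k}-g_0$. Then*

$$H(Z)+a_M\,\mathbb E\log\frac G{M^k}\ge k\kappa_M,$$

*where $a_M=6M^3\log M$, $\kappa_M=2\log M-\log\log M-C_0$, and $C_0$ is absolute.*

*Proof.* The case $k=0$ holds since $G\ge1$. For $k\ge1$, normalize $g_0=0$. Let $G_j$ be the increase of the counter over child $j$. Let $J$ be the child containing $\tau$, let $y$ be the counter value at its start, and put $W=(o,J,y)$.

The value $y$ depends only on $o$ and the earlier children. Given $W$, the set in child $J$ therefore still has the law of $E_{k-1}$. By induction,

$$H(Z\mid W)+a_M\,\mathbb E\log\frac{G_J}{M^{k-1}}\ge(k-1)\kappa_M .$$

Put $x_j=MG_j/G$ and $\Delta=-\frac1M\sum_j\log x_j$. Since $J$ is uniform and independent of the offset and the children, it remains to prove

$$I(Z;W)+a_M\,\mathbb E\Delta\ge\kappa_M.\tag{7}$$

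Let $\mathcal E$ be the event that $|x_j-1|\le1/M$ for all $j$, and let $\pi$ be its probability. Since $\sum_jx_j\le M$,

$$\Delta\ge\frac1M\sum_j(x_j-1-\log x_j)\ge0,$$

and $\Delta\ge1/(3M^3)$ outside $\mathcal E$. Thus

$$a_M\,\mathbb E\Delta\ge2(1-\pi)\log M.\tag{8}$$

If $\pi=0$ we are done, so assume $\pi>0$. On $\mathcal E$, every counter value in child $j$ lies in

$$\Big[\sum_{j'<j}G_{j'},\ G-\sum_{j'>j}G_{j'}\Big]\subseteq\Big[\frac{(j-2)G}M,\ \frac{(j+1)G}M\Big].\tag{9}$$

Say that $(t,g)$ *matches* $(o,J,y)$ if $\lfloor t/B^{k-1}\rfloor=o+J-1$ and either $J\le3$ or $y\le g\le(1+3/J)y$. On $\mathcal E$, the pair $Z$ always matches $W$. Indeed, for $J\ge4$, (9) gives $3y/J\ge3G/(2M)\ge G_J$.

Now take two independent samples, both conditioned on $\mathcal E$, and mark the second by primes. Put $\delta=o-o'$. If $Z'$ matches $W$, then $J'=J+\delta$. If also $J\ge4$, then (9) gives

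$$|Mg'_{\tau'}-JG|\le5G,\qquad|Mg'_{\tau'}-J'G'|\le2G'.$$

Let $\lambda=\min(G,G')/\max(G,G')$. It follows that

$$|(1-\lambda)J'-\delta|\le7\ \text{ if }G'\le G,\qquad|(1-\lambda)J+\delta|\le7\ \text{ otherwise.}$$

For $|\delta|\ge14$, a solution requires $1-\lambda\ge|\delta|/(2M)$, so there are at most $1+28M/|\delta|$ solutions. Hence, for any fixed $o,G,o',G'$, at most $CM/(1+|\delta|)$ of the $M^2$ equally likely pairs $(J,J')$ allow a match.

The conditional law of $o'$ has point masses at most $1/(\pi M)$. Averaging over it, the probability that $Z'$ matches $W$ is at most $C\log M/(\pi M^2)$. The data-processing inequality for relative entropy gives

$$I(Z;W\mid\mathcal E\text{ occurs})\ge\log\frac{\pi M^2}{C\log M}.$$

Conditioning on the indicator of $\mathcal E$ changes mutual information by at most $\log2$, and $\pi\log\pi\ge-1$. So $I(Z;W)\ge\pi\log\big(M^2/(C\log M)\big)-2$. Adding (8) proves (7). ∎

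Both remaining proofs use the following *realization of words*. Given finitely many words of length $L\ge l$ with letters in $[0,1]^n$, assign to each position of each word a small cube within distance $\eta$ of its letter. Choose all cubes congruent and pairwise disjoint. Let $f$ translate each cube to the next one of the same word, cyclically, and fix all other points. Any mixture of uniform laws on the cubes satisfies Assumption 1. We take $\eta$ as small as needed.

**Proof of Theorem III.2.** Choose $M$ with $\kappa_M\ge(2-\gamma/3)\log B$. Choose $\beta>0$ with $a_M\beta\le\gamma/3$ and $B^\beta\le\sqrt2$. For large $k$, put

$$T=B^k,\qquad l=2T,\qquad D=2^{-k},\qquad\Theta=l^\beta .$$

Then $k\Theta D\to0$.

Fix $u\in\{0,1\}^{4l}$ whose length-$T$ windows starting at $0,\dots,T$ differ pairwise in at least $T/4$ places. For a random $u$, the disagreements of two such windows are independent fair bits. Hoeffding's inequality and a union bound therefore show that $u$ exists for large $T$.

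For each possible value $E$ of $E_k$, realize the word $(u_t,s_t)_{t<4l}$. Start uniformly in the first cube of a word drawn with the law of $E_k$. Two words differ in at most $2M^k$ letters. One set therefore covers all these trajectories with distortion at most $2M^k/(4l)+O(\eta)\le D$. A second set covers the remaining null set.

Let $A$ have $N$ cells and expected distortion at most $\Theta D$. Call $E$ *good* if its first cube contains a point $x_E$ with $d_A(x_E)\le k\Theta D$. By Markov's inequality, $E$ is good with probability at least $1-1/k$. For good $E$, let $Y_t^E$ be the cell of $f^tx_E$, and let $V_t=\{Y^E_t:E\text{ good}\}$.

*The clock.* The sets $V_0,\dots,V_T$ are disjoint. Suppose instead that $Y^E_t=Y^{E'}_{t'}$ with $t\ne t'$. A path can follow $x_E$ until time $t$ and then follow $f^{t'}x_{E'}$. By the choice of $u$, this gives $d_A(x_E)\ge\frac1l\cdot\frac T4\cdot\frac14=\frac1{32}$, a contradiction for large $k$.

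*The counter.* Mark the cells that contain a point with second coordinate at least $3/4$. Let $\Phi_t(Y)$ be the largest number of marked cells on a path of $T-t$ cells starting at $Y$, with $\Phi_T=0$. For good $E$,

$$\Phi_t(Y^E_t)\ge s_t+\Phi_{t+1}(Y^E_{t+1}),\qquad\Phi_0(Y_0^E)\le M^k+4l\,d_A(x_E)\le9k\Theta M^k .$$

The second bound holds because a marked cell at a time outside $E$ permits a squared error of at least $1/4$.

Let $\mathcal T_t=\{-\Phi_t(Y):Y\in V_t\}\cup\{1,2,\dots\}$. Define a counter by

$$g_0=\min\mathcal T_0,\qquad g_{t+1}=\min\{\theta\in\mathcal T_{t+1}:\theta\ge g_t+s_t\}.$$

For every $E$, we have $g_T\le M^k+1$. Hence $G\le11k\Theta M^k$. Also $-T\le g_t\le T+1$, so $Z$ takes at most $l^2$ values.

For good $E$, induction gives $g_t\le-\Phi_t(Y_t^E)\le0$. On the good event, $Z$ therefore takes at most $\sum_t|V_t|\le N$ values. By Lemma VI.2,

$$\log2+\log N+\frac2k\log l\ \ge\ H(Z)\ \ge\ k\kappa_M-a_M\log(11k\Theta).$$

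Thus $\log N\ge(2-2\gamma/3)\log l-O(\log k)$, which exceeds $(2-\gamma)\log l$ for large $k$. ∎

**Proof of Proposition III.3.** Put $T=l/2$ and $\sigma=D^{1/4}\le1/2$. Realize the words $(0^T,\sigma u,v,0^T)$, with $u,v$ independent and uniform on $\{0,1\}^T$. Start at position 0 with probability $1-\sigma^2$, and at position $T$ with probability $\sigma^2$.

Group starts of the first kind by $u$, and starts of the second kind by $v$. This gives a cover with $2^{T+1}+1$ sets and expected distortion at most $\sigma^4/2+O(\eta)\le D$.

Let an abstraction have expected distortion at most $10^{-3}\sigma^2$. The state at position $T$ has the same law for both kinds of start. Fix a representative point in each cell, and round its trajectory to obtain estimates of $u$ and $v$. These are functions of the cell at position $T$. Let $e_u,e_v$ be their expected fractions of wrong bits.

Paths that follow the representative give

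$$(1-\sigma^2)\frac{\sigma^2e_u}{10}\le10^{-3}\sigma^2,\qquad\sigma^2\frac{e_v}{10}\le10^{-3}\sigma^2,$$

from the first and second kind of start, respectively. Both fractions are below $0.02$, whose binary entropy is below $0.15$ bits. By Fano's inequality applied to each bit, the cell has entropy at least $0.85\cdot2T$ bits. ∎

### C. Oscillators

Here constants depend only on $m$, unless stated otherwise. Write $z\in\mathcal X$ in terms of its amplitudes in $[1,2]^m$ and its phase $\theta\in\mathbb T^m=\mathbb R^m/\mathbb Z^m$. Then $\|\theta-\theta'\|_{\mathbb T}\le\|z-z'\|/4$. Let $U(h,\delta)$ be the union of the closed $\delta$-balls about $0,\alpha,\dots,(h-1)\alpha$ in $\mathbb T^m$, and let $|\cdot|$ denote Haar measure.

**Lemma VI.3.** *We have*

$$|U(h,\delta/2)|\ge\frac{h\delta^m}{\rho(h,\delta)}\quad(\delta\le1),\qquad|U(h,\delta)|\le\frac{2h(4\delta)^m}{\rho(h,\delta)}\quad(\delta>0).$$

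*Proof.* A point lies in at most $\rho(h,\delta)$ of the balls forming $U(h,\delta/2)$. A point of $U(h,\delta)$ lies in at least $\rho(h,\delta)$ of the balls forming $U(2h,2\delta)$. Integrate these multiplicities. ∎

**Proof of Theorem IV.1.** *Upper bound.* Fix $h\le l$, and put $\delta=\varepsilon h/l$ and $U=U(h,\delta/2)$. We use Ruzsa's covering argument. Take a maximal disjoint family of translates $\theta_i+U$. It has at most $1/|U|$ members, and the sets $\theta_i+U-U$ cover the torus.

Let $\mathcal G$ be the union of the $\delta$-balls about the $\theta_i$. Applying the covering property to $\theta-h\alpha$ shows that every $\theta$ lies in $\mathcal G+j\alpha$ for some $0<j<2h$.

Apply Lemma VI.1 to $\mathcal G$, the translation by $\alpha$, and a constant function. Every $\theta$ then equals $p+a\alpha$, with $p\in P$ and $0\le a<4h$. Label $\theta$ by the least such $a$ and by the first $i$ with $\|p-\theta_i\|_{\mathbb T}\le\delta$. By Lemma VI.3, there are at most $4\delta^{-m}\rho(h,\delta)$ cells. Each lies within $\delta$ of its center $\theta_i+a\alpha$.

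Along a path, the center advances by exactly $\alpha$, except when the age is reset. A reset adds an error of at most $2\delta$, and resets are at least $h$ steps apart by (M1). The phase error over $l$ steps is at most $2\delta+2\delta(1+l/h)\le6\varepsilon$.

Take the product with an amplitude grid of mesh $\varepsilon$ and optimize over $h$. This gives $C\varepsilon^{-m}\Psi(l,\varepsilon)$ cells and distortion at most $C\varepsilon^2$. Finally, $\Psi(l,\varepsilon/K)\le K^m\Psi(l,\varepsilon)$ for $K\ge1$, so we may rescale $\varepsilon$.

*Lower bound.* Let $A$ have expected distortion at most $\varepsilon^2$. Call $x$ *good* if $d_A(x)\le2\varepsilon^2$. Good points have measure at least $1/2$. Put $s_*=\lfloor l/2\rfloor$, and let $V_x$ be the set of cells reachable from the cell of $x$ in at most $s_*$ transitions.

Suppose that $x$ is good and that $Y$ is reachable in exactly $s\le s_*$ transitions. The path can continue along the trajectory of any $y\in Y$. Since $f$ is an isometry,

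$$\|y-f^sx\|\le2\varepsilon\qquad\text{for all }y\in Y.\tag{10}$$

*Step 1: many sets $V_x$ are disjoint.* Suppose that $x,x'$ are good and $V_x\cap V_{x'}\neq\emptyset$. By (10), their amplitudes differ by at most $4\varepsilon$, and their phases satisfy $\theta'\in\theta-s_*\alpha+U(2s_*+1,\varepsilon)$. By Lemma VI.3, for fixed $x$ such points $x'$ have measure at most

$$C\varepsilon^m\min\{1,\ l\varepsilon^m/\rho(l,\varepsilon)\}\le C\varepsilon^m\min\{1,\ l/\Psi\},$$

where $\Psi=\Psi(l,\varepsilon)$. A maximal family of good points with disjoint sets $V_x$ therefore has at least $c\varepsilon^{-m}\max\{1,\Psi/l\}$ members. It suffices to prove that

$$|V_x|\ge c\min\{l,\Psi\}\qquad\text{for every good }x.\tag{11}$$

*Step 2: short cycles have small drift.* Let $x$ be good with phase $\theta$. Put $q=|V_x|$, and assume $q\le l/4$, since otherwise (11) holds. The set of cells reachable within $s$ transitions grows strictly with $s$ until it is closed under transitions. So $V_x$ is closed, and each $Y\in V_x$ is first reached at a time $s_Y<q$.

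Put $\phi_Y=\theta+s_Y\alpha$. By (10), all phases in $Y$ are within $\varepsilon/2$ of $\phi_Y$. For a transition $Y\to Y'$, a witness shows that $\phi_Y+\alpha-\phi_{Y'}$ has a representative in $\mathbb R^m$ of sup-norm at most $\varepsilon$. Call this the *drift* of the transition.

On a path from the cell of $x$, the total drift after $t$ transitions is congruent to $\theta+t\alpha-\phi_{Y_t}$. By (10), it is within $\varepsilon$ of $\mathbb Z^m$ for $t\le s_*$. On the itinerary of $x$ itself, this holds for all $t$. The total starts at 0 and moves in steps of at most $\varepsilon<1/3$. In both cases it therefore has sup-norm at most $\varepsilon$.

Let a simple cycle $\omega$ in $V_x$ have length $q_\omega\le q$ and total drift $e_\omega$. Within $s_*$ transitions, a path can reach $\omega$ and go around it $\lfloor l/(4q_\omega)\rfloor\ge l/(8q)$ times. Hence

$$\|e_\omega\|_\infty\le16\delta,\qquad\delta:=\varepsilon q/l.\tag{12}$$

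*Step 3: the cycles span a lattice of full rank.* Each vector $(q_\omega,e_\omega)$ belongs to the lattice

$$\Gamma=\{(j,j\alpha-v):j\in\mathbb Z,\ v\in\mathbb Z^m\}.$$

The first $t$ transitions of the itinerary of $x$ decompose into simple cycles and a path of length less than $q$. Their total drift is bounded, so $(t,0)$ stays within bounded distance of the real span of the vectors $(q_\omega,e_\omega)$. Thus $(1,0)$ lies in this span.

In the coordinates $(j,v)$, the span is a rational subspace containing $(1,\alpha)$. By nonresonance, it is the whole space. Choose $m+1$ linearly independent cycle vectors. For any $\vartheta\in\mathbb R^m$, expand $((m+1)q/2,\vartheta)$ in this basis and round the coefficients to integers. By (12), this gives an integer $j$ with

$$0\le j\le(m+1)q,\qquad\|j\alpha-\vartheta\|_{\mathbb T}\le8(m+1)\delta .$$

So $U\big((m+1)q+1,\,8(m+1)\delta\big)$ is the whole torus. Lemma VI.3 and the monotonicity of $\rho$ give $\rho(q,\delta)\le Cq\delta^m$. Taking $h=q$ in the definition of $\Psi$ yields $\Psi\le Cq$, which proves (11). ∎

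**Proof of Corollary IV.2.** Write $\delta=\varepsilon h/l$.

(a) We have $\rho(h,\delta)\ge1$, and Lemma VI.3 gives $\rho(h,\delta)\ge h\delta^m$. Each term in the minimum defining $\Psi$ is thus at least

$$\max\{\delta^{-m},h\}\ge\max\{\varepsilon^{-m},(l/\varepsilon)^{m/(m+1)}\}.$$

(b) The points $j\alpha$, $0\le j<h$, are $c_\alpha h^{-1/m}$-separated. Hence $\rho(h,\delta)\le C_\alpha(1+h\delta^m)$. Take $h=\min\{l,\lceil(l/\varepsilon)^{m/(m+1)}\rceil\}$. For almost every $\alpha$ and every $\eta>0$, the Borel–Cantelli lemma gives separation $c_{\alpha,\eta}h^{-1/m-\eta}$. The same choice of $h$ then gives the second claim.

(c) Here $\rho(h,\delta)=h$ for all $h\le l$, so $\Psi=\min_h(l/\varepsilon)^mh^{1-m}=l\varepsilon^{-m}$. ∎

## References

[1] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977, 2025.

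[2] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[3] A. Weber, M. Rungger, and G. Reissig, "Optimized state space grids for abstractions," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] R. M. Gray, D. L. Neuhoff, and D. S. Ornstein, "Nonblock source coding with a fidelity criterion," *Ann. Probab.*, vol. 3, 1975.

[5] V. Chvátal and L. Lovász, "Every directed graph has a semi-kernel," in *Hypergraph Seminar*, Lecture Notes in Math. 411, 1974.

[6] R. Wang, "Borel kernels in Borel directed graphs," arXiv:2509.01948, 2025.

[7] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou, "The white-box adversarial data stream model," arXiv:2204.09136, 2022.

[8] Y. Wang, "Tight streaming lower bounds for deterministic approximate counting," arXiv:2406.12149, 2024.

[9] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

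[10] K. Ziemian, "Rotation sets for subshifts of finite type," *Fund. Math.*, vol. 146, 1995.

[11] A. S. Kechris, S. Solecki, and S. Todorcevic, "Borel chromatic numbers," *Adv. Math.*, vol. 141, 1999.
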